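\documentclass[10pt,conference]{IEEEtran}

\usepackage{amsmath, amssymb, amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\gap}{\operatorname{gap}}

\begin{document}

\title{Hereditary Subsystems of Canonical Coin Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A coin system $\langle1,c_2,\cdots,c_m\rangle$ is canonical if the
greedy algorithm always makes change with the fewest coins. Cai and
others proved that the three smallest coins of a canonical system form
a canonical system. We determine exactly how far this theorem extends:
for every $m$, we list the sets of positions that select a canonical
subsystem from every canonical system with $m$ types of coins. The
open case was $\langle1,c_2,c_3,c_l\rangle$, which Adamaszek and
Adamaszek conjectured to be canonical for all $l\geq5$. For
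$4\leq l\leq m$, we prove that it is always canonical if and only if
$l=5$ or $l>\binom{m-l+2}{2}+1$. Thus the conjecture fails for every
$m\geq8$, and it survives only at the fifth coin and at roughly the
last $\sqrt{2m}$ coins. We also find all non-canonical systems with
four types of coins that can be made canonical by adding larger coins.
\end{abstract}

\section{Introduction}
A person giving change usually hands over the largest coin that does
not exceed the amount still owed, and then repeats. Whether this
\emph{greedy algorithm} wastes coins depends on the denominations.

A \emph{coin system} is a sequence $\$=\langle c_1,\cdots,c_m\rangle$
of integers with $1=c_1<\cdots<c_m$. A \emph{representation} of an
amount $x$ is a vector of nonnegative integers $\alpha_i$ with
$\sum_i\alpha_ic_i=x$, and its size is $\sum_i\alpha_i$. The
Change-Making Problem asks for a representation of least size. We write
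$|\mathrm{OPT}_{\$}(x)|$ for this size and $|\mathrm{GRD}_{\$}(x)|$ for
the number of coins that the greedy algorithm uses.

\begin{definition}
An amount $x$ with $|\mathrm{GRD}_{\$}(x)|>|\mathrm{OPT}_{\$}(x)|$ is a
counterexample of $\$$. A coin system without counterexamples is
canonical.
\end{definition}

\subsection{Problem Statement}
Cai \cite[Theorem 7]{cai} proved that if $\langle1,c_2,c_3\rangle$ is
non-canonical, then no choice of larger coins makes it canonical. So
one can sometimes reject a system by looking at three fixed positions.
We ask which other positions can be used in this way.

\begin{definition}[\cite{ada}]
A set $P\subseteq\{1,\cdots,m\}$ with $1\in P$ is hereditary for $m$
if, in every canonical system $\langle c_1,\cdots,c_m\rangle$, the
coins $c_i$ with $i\in P$ form a canonical system.
\end{definition}

The difficult sets are those of the form $\{1,2,3,l\}$.

\begin{definition}
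A coin $c_l$ of a canonical system, with $l\geq4$, is bad if
$\langle1,c_2,c_3,c_l\rangle$ is non-canonical. The remaining coins
$c_l$ with $l\geq3$ are good.
\end{definition}

For example, we shall see that
\begin{equation}\label{ex}
\langle1,2,6,7,12,13,18,24\rangle
\end{equation}
is canonical. Its sixth coin is bad: in $\langle1,2,6,13\rangle$ the
greedy algorithm pays $18$ as $13+2+2+1$, although $18=6+6+6$.

\subsection{Related Work}
Kozen and Zaks \cite{koz} bounded the smallest counterexample, and
Pearson \cite{pea} gave a polynomial-time test for canonicity.
Canonical systems have been characterized for up to five types of
coins \cite{ada,cai} and for six types \cite{suz,van}. The following
one-point theorem goes back to Magazine, Nemhauser and Trotter
\cite{mag}; see also \cite[Theorem 2.1]{ada}.

\begin{theorem}\label{onept}
Let $\langle c_1,\cdots,c_m\rangle$ be canonical, let $c>c_m$, and let
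$k=\lceil c/c_m\rceil$. Then $\langle c_1,\cdots,c_m,c\rangle$ is
canonical if and only if its greedy algorithm pays $kc_m$ with at most
$k$ coins.
\end{theorem}

In particular, appending a multiple of the largest coin preserves
canonicity.

Cai's three-coin theorem was also found by Cowen, Cowen and Steinberg
\cite{cow}. Adamaszek and Adamaszek proved a stronger form
\cite[Theorem 3.5]{ada}.

\begin{theorem}\label{three}
If $\langle1,c_2,\cdots,c_m\rangle$ is canonical, then so is
$\langle1,c_2,c_l\rangle$ for $3\leq l\leq m$.
\end{theorem}

In particular $c_3\geq2c_2-1$, since otherwise $2c_2$ is a
counterexample. We also need their description of small differences
\cite[Proposition 3.1, Corollary 5.5, Theorem 5.6]{ada}.

\begin{theorem}\label{diff}
Let $\$$ be canonical with $a=c_2$ and $b=c_3$. If two of its coins
differ by $d$ with $0<d<b$, then
\[
\begin{array}{ll}
d\in\{a-1,\,a,\,b-1\}&\text{if }b\leq2a,\\
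d\in\{a-1,\,b-a,\,b-1\}&\text{if }b>2a.
\end{array}
\]
If $a\geq3$ and $b>2a$, then $c_{i+1}-c_i\geq b-a$ for $3\leq i<m$.
\end{theorem}

The closest earlier work is Section 7 of \cite{ada}. It settles every
set $P$ except the sets $\{1,2,3,l\}$ with $l\geq5$. Its authors
conjecture that all of these are hereditary, and they prove this under
additional assumptions on the system. (They number coins from $0$ and
call these the sets of type 4.)

A second line of work asks which systems can be made canonical by
adding larger coins. Those that cannot are the \emph{greedy
obstructions} of \cite{cow}. Cai \cite{cai} asks for a necessary
condition to go with the sufficient condition given by the first three
coins.

\subsection{Our Contribution}
Our main result completes the classification of hereditary sets.

\begin{theorem}\label{main}
A set $P\subseteq\{1,\cdots,m\}$ with $1\in P$ is hereditary for $m$ if
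and only if one of the following holds:
\begin{enumerate}
\item $P$ is $\{1\}$, $\{1,l\}$, $\{1,2,l\}$ or $\{1,\cdots,m\}$.
\item $P=\{1,2,3,l\}$ with $l\geq4$, and
\[
l=5\quad\text{or}\quad l>\binom{m-l+2}{2}+1.
\]
\end{enumerate}
\end{theorem}

The new part is the exact condition in the second item. It shows that
the conjecture of \cite{ada} is true for $m\leq7$ and false for every
$m\geq8$. We also obtain the following results.

\begin{itemize}
\item The conjecture becomes true with one extra hypothesis. If $\$$
and its prefix $\langle1,c_2,c_3,c_4\rangle$ are canonical, then so is
every $\langle1,c_2,c_3,c_l\rangle$ with $l\geq4$.

\item A canonical system with $m\geq2$ types of coins has at most
$\lfloor(m-2)/3\rfloor$ bad coins, and this bound is attained.

\item We determine all greedy obstructions with four types of coins.
If a four-coin system can be made canonical by adding larger coins,
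then two of them suffice.
\end{itemize}

Section II constructs the examples. Section III describes the coins
below a bad coin, and Section IV uses this description to show that
the examples are optimal. Section V treats systems with four types of
coins, and Section VI concludes. The longer case analyses are in the
Appendix.

\section{Coin Systems from Sums of Two Coins}
For a canonical system we write $C=\{0,c_1,\cdots,c_m\}$. The word
\emph{coin} means a positive element of $C$. Let $p(x)$ be the largest
element of $C$ not exceeding $x$. For $v\in C$, let $v^+$ be the next
element of $C$, with $c_m^+=\infty$, and let $\gap(v)=v^+-v$.

If $x$ is a sum of $n\geq1$ coins, then the greedy algorithm pays
$x-p(x)$ with at most $n-1$ coins. In particular,
\begin{equation}\label{two}
u+v-p(u+v)\in C\qquad\text{for all }u,v\in C.
\end{equation}

\begin{theorem}\label{exist}
Let $4\leq l\leq m$, $l\neq5$ and $l\leq\binom{m-l+2}{2}+1$. Then some
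canonical system with $m$ types of coins has a bad coin $c_l$.
\end{theorem}

The examples are sumsets $X+X=\{x+y:x,y\in X\}$. The first lemma is an
elementary analogue of passing from a Gr\"obner basis of a ring to one
of a Veronese subring; compare \cite{eis}.

\begin{lemma}\label{sumset}
Let $X$ consist of $0$ and the coins of a canonical system. Then the
positive elements of $X+X$ form a canonical system.
\end{lemma}

\begin{proof}
Let the greedy algorithm for $X$ pay $x>0$ with $n$ coins, beginning
with $y_1$ and $y_2$, where $y_2=0$ if $n=1$. Suppose $z\in X+X$ and
$y_1+y_2\leq z\leq x$. The largest element of $X$ not exceeding $z$ is
$y_1$, so $z-y_1\in X$ by (\ref{two}). Since $z-y_1\leq x-y_1$, we get
$z-y_1\leq y_2$. Hence $z=y_1+y_2$.

So the greedy algorithm for $X+X$ takes the greedy coins of $X$ two at
a time, and uses $\lceil n/2\rceil$ coins. A representation with $t$
coins of $X+X$ gives one with at most $2t$ coins of $X$. Thus
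$t\geq\lceil n/2\rceil$.
\end{proof}

\begin{lemma}\label{family}
Let $U$ consist of $0$ and the $N$ coins of a canonical system. Let
$u=\max U$ and $b=2u+2$. The positive elements of
\[
\{2\}\cup(1+bU)\cup b(U+U)
\]
form a canonical system with $N+1+|U+U|$ types of coins. The coins
$1+bv$ with $0<v\in U$ are bad, and $1+bu$ has position $|U+U|+1$.
\end{lemma}

\begin{proof}
Put $X=\{1\}\cup bU$. An optimal representation of $x$ over $X$ has
fewer than $b$ ones. So it consists of $x\bmod b$ ones and a scaled
optimal representation of $\lfloor x/b\rfloor$ over $U$. Hence $X$ is
canonical. The displayed set is $X+X$, and Lemma~\ref{sumset} applies.
Its three parts are disjoint, which gives the number of coins.

We have $c_2=2$ and $c_3=b$. In $\langle1,2,b,1+bv\rangle$ the greedy
algorithm pays $(v+1)b$ with $1+\lceil(b-1)/2\rceil=u+2>v+1$ coins. So
$1+bv$ is bad.

By (\ref{two}), the elements of $U+U$ greater than $u$ are exactly the
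$u+v$ with $0<v\in U$. Hence exactly $N$ coins exceed $1+bu$.
\end{proof}

Taking $U=\{0,1,2\}$ gives (\ref{ex}). For $U=\{0,1,\cdots,N\}$ the
initial gaps alternate, as in the fixed gap systems that Van Cott and
Zhang \cite{van} built to obtain many non-canonical prefixes. We do not
claim these particular systems as new. The extremal examples need
sparse sets $U$.

\begin{proof}[Proof of Theorem~\ref{exist}]
Let $N$ be the least nonnegative integer with $l\leq\binom{N+2}{2}+1$.
Then $1\leq N\leq m-l$, and $d=\binom{N+2}{2}+1-l$ lies in $[0,N]$. If
$d=N$, then $l=\binom{N+1}{2}+2$, which forces $N\geq3$ because
$l\neq3,5$.

We build a canonical $U$ with $N$ coins and
$|U+U|=\binom{N+2}{2}-d=l-1$. Suppose $U$ has $i$ coins so far.
Appending $3\max U$ creates $i+2$ new sums, and appending $2\max U$
creates $i+1$. Both steps preserve canonicity.
\begin{itemize}
\item If $d<N$, start from $\{0,1\}$, double $d$ times, and triple
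$N-1-d$ times.
\item If $d=N$, start from $\{0,1,2,3\}$, which has $\binom52-3$ sums,
and double $N-3$ times.
\end{itemize}
Lemma~\ref{family} gives a canonical system with $l+N$ types of coins
in which $c_l$ is bad. Append multiples of the largest coin until there
are $m$ types.
\end{proof}

\section{Coin Systems with a Bad Coin}
From now on $\$$ is canonical, $a=c_2$ and $b=c_3$. We show that a bad
coin confines all smaller coins to three residue classes. There are
three types of systems, with the following parameters.

\begin{center}
\small
\setlength{\tabcolsep}{4pt}
\begin{tabular}{clcccc}
\hline
Type&Condition&$Q$&$\delta$&$s$&$J$\\
\hline
I&$a\geq3,\ b=2a-1$&$b$&$a-1$&$1$&$a-2$\\
II&$a\geq3,\ b=2a$&$b-1$&$a$&$0$&$a-1$\\
III&$a=2,\ b\geq6$&$b$&$b-1$&$2$&$\lfloor b/2\rfloor-1$\\
\hline
\end{tabular}
\end{center}

In each type $Q\geq5$, $\delta<Q$ and $\gcd(\delta,Q)=1$. Hence
$b-2\delta$, $b-\delta$, $b$ and $b+\delta$ are distinct modulo $Q$.
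Call an integer \emph{lower} if it is congruent to $b-\delta$ modulo
$Q$, and \emph{upper} if it is congruent to $b$. Of the three numbers
$0,1,a$, one is lower, one is upper, and the third is
$s\equiv b-2\delta\pmod Q$.

\begin{theorem}\label{struct}
Let $c$ be a bad coin of a canonical system. Either $a=2$,
$b\in\{4,5\}$ and $c=c_4=b+1$, or the system has type I, II or III and
the following hold.
\begin{enumerate}
\item $c=b-\delta+jQ$ with $1\leq j\leq J$, and $c+\delta$ is a coin.
\item Every element of $C\cap[0,c]$ other than $s$ is lower or upper.
A coin in $(b,c]$ is bad if and only if it is lower.
\item The coin $c_4$ is bad. In type III, $c_4=b+1$.
\end{enumerate}
\end{theorem}

In particular, if $c_4$ is good, then there is no bad coin at all. The
proof is in the Appendix. It rests on two lemmas, which we prove here.

Let $h(e)=\lfloor e/a\rfloor+(e\bmod a)$ be the least number of coins
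$1$ and $a$ that pay $e$. The function $h$ is subadditive. For $e<b$ it
is the number of coins that the greedy algorithm of $\$$ uses. For a
coin $v\geq b$, define its \emph{height} and \emph{shortfall} by
\[
k(v)=\lceil v/b\rceil,\qquad e(v)=k(v)b-v.
\]
By Theorems~\ref{onept} and~\ref{three},
\begin{equation}\label{good}
v\text{ is good}\iff h(e(v))<k(v).
\end{equation}

\begin{lemma}\label{excl}
Let $c$ be a bad coin of height $k$. Then $p(kb)$ is good, so
$c^+\leq kb$. If $v$ is a good coin of height at most $k$, then no
integer in $[c,c^+)$ is congruent to $v$ modulo $b$. Equivalently,
$e(v)\notin(e(c^+),e(c)]$.
\end{lemma}

\begin{proof}
The amount $x=kb-e(v)=v+(k-k(v))b$ is a sum of $1+k-k(v)$ coins.
Suppose $w=p(x)\geq c$. Then $w$ has height $k$, and
\[
h(e(w))\leq h(x-w)+h(e(v))\leq k-k(v)+k(v)-1.
\]
So $w$ is good, and in particular $w\neq c$. This proves the second
claim, and $v=b$ gives the first.
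\end{proof}

The next lemma is a form of the ``third standard argument'' of
\cite{ada}.

\begin{lemma}\label{desc}
For every integer $q\geq b$ there is an integer $g$ with $0<g<q$ such
that
\[
x-g\in C\quad\text{whenever }x\in C\text{ and }g\leq x<g+q.
\]
Moreover, $g>b$ or $g\in\{b-a,b-1,b\}$.
\end{lemma}

\begin{proof}
Let $y$ be the last element of $C$ with $\gap(y)<q$, and put
$g=\gap(y)$. Then $\gap(y^+)\geq q$. For $x$ as stated,
$p(y+x)=y^+$, so $x-g\in C$ by (\ref{two}). If $g\leq b$, take $x=b$.
\end{proof}

\section{The Position of a Bad Coin}
We now show that Theorem~\ref{exist} cannot be improved.

\begin{theorem}\label{count}
Let $c_l$ be a bad coin of a canonical system with $m$ types of coins.
Then $l\neq5$ and $l\leq\binom{m-l+2}{2}+1$. The system has at most
$(m-2)/3$ bad coins.
\end{theorem}

The idea is to add $c_l$ to each smaller coin. The greedy algorithm
must pay every such sum with one coin above $c_l$ and one remainder,
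and we show that the $i$-th coin above $c_l$ can handle at most $i+1$
of the sums involving upper coins.

Assume that the system has type I, II or III, and write $c=c_l$. Let
$R$ be the set of lower coins in $(b,c]$, and let $E$ be the set of
upper coins in $[b,c)$. By Theorem~\ref{struct},
\begin{equation}\label{split}
l=2+|E|+|R|,
\end{equation}
and $r+\delta\in C$ for every $r\in R$. Congruences in this section are
modulo $Q$.

\begin{lemma}\label{mark}
For $r\in R$, let $y(r)$ be the first coin $y\geq c$ with $\gap(y)>r$.
There are distinct coins $z(r)$, $r\in R$, such that
\[
c+r-s\leq z(r)\leq y(r).
\]
\end{lemma}

\begin{proof}
Write $y=y(r)$. Since $c+\delta\in C$ and $\delta<r$, we have
$y\geq c+\delta$. The coins $c$ and $c+\delta$ are incongruent. So
there is a last coin $\alpha\in[c,y)$ with $\alpha\not\equiv y$. All
coins in $(\alpha,y]$ are congruent to $y$.

We first show that $d=y-\alpha$ is at least $\delta$. Otherwise $d<b$,
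and both $\alpha+b$ and $\alpha+r$ lie in $(y,y^+)$. By (\ref{two}),
$b-d$ and $r-d$ are coins. The first fact gives $d\in\{b-a,b-1\}$. In
types I and II this is impossible, since $\delta=b-a$. In type III it
leaves $d=b-2$. Then $r-d\equiv3$, contrary to Theorem~\ref{struct}.

Since $\gap(\alpha)\leq r$ and $d\geq\delta$, we obtain
\[
\alpha^+\leq\alpha+r<\alpha+r+\delta\leq y+r<y^+.
\]
Hence $z=p(\alpha+r)$ and $z'=p(\alpha+r+\delta)$ lie in
$(\alpha,y]$. By (\ref{two}), the remainders
\[
\rho=\alpha+r-z,\qquad\rho'=\alpha+r+\delta-z'
\]
belong to $C$. Both are at most $r$, because $\alpha+r+\delta\leq y+r$
and every coin in $[c,y)$ has gap at most $r$.

By Theorem~\ref{struct}, each remainder is congruent to $r-\delta$,
$r$ or $r+\delta$. We have $\rho'\equiv\rho+\delta$, and
$\rho\not\equiv r$ because $\alpha\not\equiv z$. This leaves only
$\rho\equiv r-\delta$, so $\rho=s$.

Put $z(r)=z=\alpha+r-s$. The coin $\alpha$ is the last coin before $z$
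that is incongruent to $z$. Thus $z$ determines $\alpha$, and hence
$r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{count}]
Put $N=m-l$. By Lemma~\ref{excl}, $N\geq1$. In the exceptional case of
Theorem~\ref{struct}, $c_4$ is the only bad coin and all claims follow.
So assume that the system has type I, II or III.

The coin $c_4$ is bad. If $c_5$ were bad too, then both would be lower,
and the coin $c_4+\delta$ would lie strictly between them. Hence
$l\neq5$.

Let $w_1<\cdots<w_N$ be the coins above $c$. They include all the coins
$z(r)$, so $|R|\leq N$. For $x\in E$ we have $c+x>c+\delta$, so
$p(c+x)$ is one of the $w_i$. Let $n_i$ be the number of $x\in E$ with
$p(c+x)=w_i$. For fixed $i$, the remainders $c+x-w_i$ are distinct,
mutually congruent elements of $C\cap[0,c)$.

Suppose $n_i\geq2$, and let $x_1<x_2$ be two of the coins counted.
Since $s$ is alone in its class, the remainders are all lower or all
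upper. The amount $(c+\delta)+x_1$ is a sum of two coins, and it lies
between $c+x_1$ and $c+x_2$. Therefore
\[
(c+x_1-w_i)+\delta\in C\cap[0,c).
\]
This set has no element congruent to $b+\delta$, so the remainders are
lower.

Only one lower element of $C$ is less than $b$. Any other remainder is
some $r\in R$ with $r<\gap(w_i)$. Then $z(r)\leq y(r)\leq w_i$, and by
Lemma~\ref{mark} there are at most $i$ such $r$. Thus $n_i\leq i+1$ for
every $i$.

Finally, $w_N\geq z(c)\geq2c-s$. The remainders at $w_N$ are therefore
less than $s\leq2$, and being congruent they number at most one. So
\[
|E|\leq\sum_{i=1}^{N-1}(i+1)+1=\binom{N+1}{2}.
\]
By (\ref{split}),
\[
l\leq2+\binom{N+1}{2}+N=\binom{N+2}{2}+1.
\]

For the last claim, let $c$ be the largest bad coin, so that $R$ is the
set of all bad coins. The set $E$ contains $b$ and every $r+\delta$
with $r\in R\setminus\{c\}$. Hence $|E|\geq|R|$, and
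$m=2+|E|+|R|+N\geq3|R|+2$.
\end{proof}

The last bound is attained. For $U=\{0,1,\cdots,N\}$,
Lemma~\ref{family} gives $N$ bad coins among $3N+2$, and we may append
multiples of the largest coin.

\begin{proof}[Proof of Theorem~\ref{main}]
Systems with at most two types of coins are canonical. So the sets in
the first item are hereditary by Theorem~\ref{three}. The sets
$\{1,2,3,l\}$ are settled by Theorems~\ref{exist} and~\ref{count}. The
remaining sets are not hereditary by \cite[Section 7]{ada}. For
completeness, the Appendix contains a short proof of this.
\end{proof}

\section{Coin Systems with Four Types of Coins}
A three-coin system extends to a canonical system only if it is already
canonical. The next theorem is the exact counterpart for four coins.

\begin{theorem}\label{four}
A non-canonical system $\langle1,a,b,c\rangle$ can be made canonical by
adding larger coins if and only if one of the following holds:
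\begin{enumerate}
\item $a\geq3$, $b=2a-1$ and $c=a+jb$ with $1\leq j\leq a-2$.
\item $a\geq3$, $b=2a$ and $c=a+j(b-1)$ with $1\leq j\leq a-1$.
\item $a=2$, $b\geq4$ and $c=b+1$.
\end{enumerate}
In each case at most two additional coins are needed.
\end{theorem}

\begin{proof}
In any canonical extension, $c=c_4$ is bad. So necessity follows from
Theorem~\ref{struct}.

The required extensions are known. In the first two cases they are,
respectively,
\[
\langle1,a,b,c,c+a-1,2c-1\rangle,\qquad
\langle1,a,b,c,c+a,2c\rangle.
\]
Both are canonical by \cite[Theorem 1.3(2)]{van}, whose parameter $m$
is our $j+1$. In the third case, $\langle1,2,b,b+1,2b\rangle$ is
canonical \cite{ada,cai}. It is the sumset of $\{0,1,b\}$.
\end{proof}

Thus a four-coin prefix that cannot be repaired within six types of
coins cannot be repaired by any finite number of larger coins.

\section{Conclusion}
We have found the exact limit of the three-coin theorem. Apart from the
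whole system, no set of five or more positions is hereditary. The
hereditary proper subsets with four positions are $\{1,2,3,5\}$ and the
sets $\{1,2,3,l\}$ in which $l$ is among roughly the last $\sqrt{2m}$
positions. Sumsets of canonical systems attain the boundary exactly.

We have also determined the four-coin prefixes of canonical systems.
We leave open the corresponding list for five coins, and whether a
bounded number of additional coins always suffices there.

\section*{Appendix}
We first prove Theorem~\ref{struct}. Congruences are modulo $b$ unless
stated otherwise. When a bad coin $c$ is under discussion, $k\geq2$ is
its height. We use (\ref{good}) and Theorem~\ref{diff} freely, and call
the differences permitted by that theorem \emph{allowed}. Whenever we
choose $q$, the letter $g$ denotes the integer given by
Lemma~\ref{desc}. Note that $g\geq b-a$.

\subsection{Three Auxiliary Lemmas}

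\begin{lemma}\label{lemA}
Let $b\geq4$. Let $c>b$ be a coin with $c\equiv1$ and $c+b-1\in C$.
Suppose that every coin in $(1,c)$ is congruent to $0$ or $a$. Then
$a=2$ and $c-b+1$ is a coin.
\end{lemma}

\begin{proof}
Take $q=c-1$. Since $g\geq b-a\geq2$, the number $c-g$ is a coin in
$(1,c)$. If $g>b$, then so is $c-g+b-1$. But two such coins cannot
differ by $-1$ modulo $b$, because $1<a<b-1$. Hence $g$ is $b-a$,
$b-1$ or $b$, and $c-g$ is congruent to $a+1$, $2$ or $1$,
respectively. This is possible only if $g=b-1$ and $a=2$.
\end{proof}

\begin{lemma}\label{lemB}
Let $b>2a$, and let $c$ be the smallest bad coin. If $\gap(c)=b-t$ with
$t\in\{1,a\}$, then $a=2$ and $c=b+1$.
\end{lemma}

\begin{proof}
By Lemma~\ref{excl}, every coin in $[b,c)$ is congruent to one of
$c-t,\cdots,c-1$.

If $t=1$, these coins are all multiples of $b$, and $c\equiv1$. By
Lemma~\ref{lemA}, $a=2$ and $c-b+1$ is a coin. It is congruent to $2$
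and smaller than $c$, so it equals $2$.

Let $t=a$. If $c<b+a$, then Theorem~\ref{diff} gives $a=2$ and $c=b+1$.
Otherwise take $q=c-a$. As $g>a$, the number $c-g$ is a coin in
$(a,c)$, hence in $[b,c)$. If $g>b$, then so is $c-g+b-a$. But two
members of a block of $a$ consecutive residues cannot differ by $-a$
when $b>2a$. If $g\leq b$, then $c-g$ is congruent to $c$, $c+1$ or
$c+a$. None of these lies in the block.
\end{proof}

\begin{lemma}\label{lemC}
Put $\varepsilon=a$ in type I and $\varepsilon=1$ in type III. Let
$c\equiv\varepsilon$ be a bad coin with $c^+>kb-s$ and $c+b-s\in C$.
Suppose that every element of $C\setminus\{s\}$ below $c$ is congruent
to $0$, $\varepsilon$ or $-\varepsilon$. Then none of them is congruent
to $-\varepsilon$.
\end{lemma}

\begin{proof}
In both types $b\geq5$ and $\varepsilon$ is a unit modulo $b$. Also
$\{1,a\}=\{\varepsilon,s\}$ and $s\equiv2\varepsilon$. So every element
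of $C$ congruent to $-\varepsilon$ exceeds $b$. Suppose that $v<c$ is
such an element, and take $q=c-s\geq b$. Since $g>s$, the number $c-g$
is a coin in $(s,c)$.

If $g\in\{b-1,b-a\}$, then $c-g$ is congruent to $2\varepsilon$ or
$3\varepsilon$, which is excluded. If $g=b$, repeated subtraction of
$g$ from $v$ gives an element of $C$ below $b$ congruent to
$-\varepsilon$, which is also excluded.

So $g>b$, and $c+b-s-g$ is another coin in $(s,c)$. It is congruent to
$(c-g)-2\varepsilon$. This forces $c-g\equiv\varepsilon$, and hence
$g\equiv0$. Repeated subtraction of $g$ from $c+b-s$ now gives
$w\in C$ with
\[
w\equiv-\varepsilon,\qquad b<w<g,\qquad w+g\leq c+b-s.
\]
Thus $2w+s$ is a multiple of $b$ with $2b<2w+s<c+b$, so it lies in
$[3b,kb]$. Consequently $kb-s$ is a sum of two coins $w$ and at most
$k-3$ coins $b$. On the other hand $c\leq kb-s<c^+$, so the greedy
algorithm uses
\[
1+h(e(c)-s)\geq h(e(c))\geq k
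\]
coins. This contradicts canonicity.
\end{proof}

\subsection{Proof of Theorem~\ref{struct}}
Suppose $a=2$ and $b\leq5$. A bad coin satisfies
$2\leq k\leq\lceil e(c)/2\rceil$, so $k=2$ and $e(c)\geq3$. Hence
$b\in\{4,5\}$ and $c-b\leq b-3$. The only allowed value is $c-b=1$.
This is the exceptional case.

Suppose $a\geq3$ and $b>2a$. By Lemma~\ref{excl} and
Theorem~\ref{diff}, the smallest bad coin has gap $b-a$ or $b-1$. This
contradicts Lemma~\ref{lemB}.

Since $b\geq2a-1$, only types I, II and III remain. We assume
throughout that a bad coin exists.

\medskip\noindent\textbf{Type I.}
The allowed differences are $a-1$, $a$ and $2a-2$. For $0\leq e<b$ we
have $h(e)=e$ if $e<a$, and $h(e)=e-a+1$ otherwise. So every bad coin
$c$ has $k\leq a-1$.

Put $c^*=p(kb)$. Then $h(e(c))\geq k>h(e(c^*))$. Checking the three
allowed values of $c^*-c$ leaves these possibilities:
\begin{enumerate}
\item[(a)] $c^*-c=a-1$ and $c^*=kb$.
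\item[(b)] $c^*-c=a$ and $e(c^*)=k-1$.
\item[(c)] $c^*-c=2a-2$ and $c^*=kb$.
\end{enumerate}

\emph{Step 1: (b) is impossible.} Here $c^+=c^*$. The greedy algorithm
pays $kb$ with $k$ coins, so $2b\notin C$. Let $v$ be the smallest coin
with $v+a\in C$. Neither $a+1$ nor $2a=b+1$ is a coin, so $v\geq b$.

Take $q=v$. If $g>a$, then $v-g$ and $v-g+a$ are coins, contrary to the
choice of $v$. So $g=a-1$. Repeated subtraction of $g$ from $v$ stays
in $C$. It ends at $1$, since $a-1\notin C$. Thus $C$ contains the
progression $1,a,b,\cdots,v$.

If $v>b$, then $3a-2$ is a good coin of height $2$ and shortfall $a$.
This contradicts Lemma~\ref{excl}, because
$a\in(k-1,k-1+a]$. If $v=b$, then $b+a$ is a bad coin. Hence
$p(2b)>b+a$, which forces $2b\in C$, a contradiction.

\emph{Step 2: (c) is impossible.} Let $c$ be the smallest bad coin
satisfying (c). Then $c\equiv1$. The only possible coin between $c$ and
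$kb$ is $c+a-1$, and if present it is bad. By Lemma~\ref{excl}, all
good coins below $c$ are multiples of $b$. The bad coins below $c$
satisfy (a), so they are congruent to $a$. This contradicts
Lemma~\ref{lemA}.

So every bad coin is $c=a+(k-1)b$ with $c^+=kb$. This proves item~1.

\emph{Step 3: every good coin $v<c$ is a multiple of $b$.} By
Lemma~\ref{excl}, $e(v)=0$ or $e(v)\geq a$. Suppose $e(v)=a+i$ with
$i\geq1$. Since $v$ is good, $k(v)\geq i+2$. Then
\[
kb-i=v+a+(k-k(v))b
\]
is a sum of at most $k-i$ coins. The greedy algorithm uses $c$ and
$a-1-i$ ones, which is $a-i>k-i$ coins. Hence $e(v)\in\{0,a\}$.

Suppose some good $v<c$ has $e(v)=a$, that is, $v\equiv-a$. Then
$k(v)\geq2$, and
\[
kb+a-1=v+(k-k(v)+1)b
\]
is a sum of at most $k\leq a-1$ coins. If this amount were not a coin,
the greedy algorithm would pay it with $kb$ and $a-1$ ones. So
$c+b-1=kb+a-1$ is a coin. Lemma~\ref{lemC} now excludes $v$. This
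proves item~2.

\medskip\noindent\textbf{Type II.}
The allowed differences are $a-1$, $a$ and $2a-1$. The formula for $h$
is the same as in type I, and now a bad coin has $k\leq a$.

If $\gap(v)=a-1$, then
\begin{equation}\label{next}
\gap(v^+)=a.
\end{equation}
Indeed, $v+b=v^++(a+1)$ and $a+1\notin C$, so $\gap(v^+)\leq a+1$. The
differences $a+1$ and $2a-2$ are not allowed.

Let $c$ be bad and $c^+$ good. Comparing $h(e(c))$ with $h(e(c^+))$ for
each allowed gap shows that the interval $(e(c^+),e(c)]$ is one of
\[
\begin{array}{ll}
\text{(a) }(k-1,\,k-1+a],&\text{(b) }(0,\,a-1],\\
\text{(c) }(a,\,2a-1],&\text{(d) }(0,\,2a-1].
\end{array}
\]
If $c$ and $c^+$ are both bad, then there are three coins of height
$k$. Their shortfalls must be $2a-1$, $a-1$ and $0$, because shortfall
$a$ would make $c^+$ good. So $c^+$ satisfies (b). It therefore
suffices to exclude (b), (c) and (d).

\emph{Step 1: if $\gap(u)=a-1$ for a coin $u\geq b$, then
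$4a-1\in C$.} Take the smallest such $u$. If $u=b$, apply
(\ref{next}). Suppose $u>b$, and take $q=u-1$. If $g>a$, then $u-g>1$
is a coin with gap $a-1$. Since $\gap(a)=a$, this contradicts the
choice of $u$.

So $g=a$. Repeated subtraction of $a$ from $u$ stays in $C$ and avoids
$a+1$. Hence $u=ia$ with $i\geq3$. By (\ref{next}), the coins from $b$
onward begin with
\[
2a,\ 3a,\ \cdots,\ ia,\ (i+1)a-1,\ (i+2)a-1.
\]
All of these are good, so every bad coin lies above them. Their
shortfalls include $1$, $a$ and $a+1$. Each of the intervals (a)--(d)
contains one of these values. This contradicts Lemma~\ref{excl} for the
largest bad coin.

\emph{Step 2: (b), (c) and (d) are impossible.} In cases (b) and (c),
$\gap(c)=a-1$. So $4a-1$ is a coin, and it is good with height $2$ and
shortfall $1$. Lemma~\ref{excl} excludes (b). In case (c),
$kb-1=(4a-1)+(k-2)b$ is a sum of $k-1$ coins. The greedy algorithm uses
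$c^+=kb-a$ and $a-1$ ones, which is $a\geq k$ coins.

Let $c$ be the smallest bad coin satisfying (d). The good coins below
$c$ are multiples of $b$ by Lemma~\ref{excl}. There is no bad coin
below $c$, since by (a) its successor would be a good coin with nonzero
shortfall. This contradicts Lemma~\ref{lemA}.

So every bad coin satisfies (a). Thus $c=a+(k-1)Q$ and $c^+=c+a$, which
proves item~1.

\emph{Step 3: every good coin $v<c$ has $e(v)=k(v)-1$.} By
Lemma~\ref{excl}, $e(v)\leq k-1$ or $e(v)\geq k+a$. The latter would
give $h(e(v))>k$. So $e(v)\leq k-1<a$, and $e(v)\leq k(v)-1$ because
$v$ is good.

The amount $x=kb-e(v)\geq c^+$ is a sum of $1+k-k(v)$ coins. If
$p(x)=c^+$, the greedy algorithm uses $k-e(v)$ coins. This gives
$e(v)\geq k(v)-1$, as required.

Otherwise there is a coin in $(c^+,x]$. This forces $k=a$, $e(v)=0$ and
$\gap(c^+)=a-1$. Write $v=ib$. We must show that $i=1$, so suppose
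$i\geq2$. Here $c=(k-1)b+1$, and the difference $1$ is not allowed, so
$i\leq k-2$. By Step 1,
\[
kb-1=v+(4a-1)+(k-i-2)b
\]
is a sum of $k-i\leq a-2$ coins. The greedy algorithm uses $c^+$ and
$a-2$ ones, a contradiction.

Hence $v=k(v)Q+1$ is upper. This proves item~2.

\medskip\noindent\textbf{Item 3 for types I and II.}
In both types $\delta=b-a$. Let $c$ be the smallest bad coin, and
suppose $c>c_4$. By item~2, all coins in $(a,c)$ are upper. Take
$q=c-a\geq b$.
\begin{itemize}
\item If $g>b$, then $c-g$ and $c-g+\delta$ are coins in $(a,c)$. They
cannot both be upper.
\item If $g\in\{b-1,b\}$, then $c-g$ is a coin in $(a,c)$. Modulo $Q$
it is $a+1$ or $a$ in type I, and $a$ or $a-1$ in type II. The upper
class is $0$ in type I and $1$ in type II, so $c-g$ is not upper.
\item If $g=\delta$, then $c_4\leq c-2<g+q$. So $c_4$ and $c_4-\delta$
are coins in $(a,c)$, and they cannot both be upper.
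\end{itemize}
Hence $c=c_4$.

\medskip\noindent\textbf{Type III.}
The allowed differences are $1$, $b-2$ and $b-1$. In particular, $2$,
$3$ and $b-3$ are not allowed. We have $h(e)=\lceil e/2\rceil$, so a
bad coin has $k\leq\lfloor b/2\rfloor$.

We use the following fact:
\begin{equation}\label{fill}
b+1,\ (i-1)b+1,\ ib-1\in C\ \Longrightarrow\ ib\in C.
\end{equation}
Indeed, $ib+2$ is a sum of two coins and $3\notin C$. So one of $ib$,
$ib+1$, $ib+2$ is a coin. Only $ib$ is at an allowed distance from
$ib-1$.

\emph{Step 1: if $u,u+1\in C$ for some $u\geq b$, then $2b\in C$.} Take
the smallest such $u$. If $u>b$, take $q=u-1$. Since $g>2$, both $u-g$
and $u-g+1$ are coins. As $u-g\geq2$ and $3\notin C$, this contradicts
the choice of $u$. So $b+1\in C$, and this coin is bad. By
Lemma~\ref{excl} and the allowed differences, $p(2b)$ is $2b-1$ or
$2b$. Now apply (\ref{fill}).

\emph{Step 2: if $c$ is bad, then $p(kb)-c\in\{b-2,b-1\}$.} Otherwise
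$p(kb)=c+1$. Since this coin is good and $c$ is bad,
$h(e(c+1))=k-1$. So the greedy algorithm pays $kb$ with $k$ coins. But
$2b\in C$ by Step 1, a contradiction.

Thus either $c\equiv2$ and $p(kb)=kb$, or $c\equiv1$ and
$p(kb)\in\{kb-1,kb\}$.

\emph{Step 3: there is no coin $u>b$ with $u\equiv2$ such that $u$ or
$u-1$ is a bad coin.} Take the smallest such $u$, and let $k$ be its
height. Step 2 and the allowed differences give $u^+=kb$. In either
case $h(b-1)\geq k$.

We claim that every good coin $v<u$ is a multiple of $b$. Suppose
$e=e(v)>0$. Then $e\leq b-2$, because $h(b-1)\geq k\geq k(v)$. If $u$
is bad, this contradicts Lemma~\ref{excl}. So $u-1$ is a bad coin,
$k(v)<k$, and $2b\in C$ by Step 1.
\begin{itemize}
\item If $k(v)=k-1$, then the difference $u-1-v=e+1\geq2$ must be at
least $b-2$. Hence $h(e)\geq h(b-1)-1\geq k(v)$, and $v$ is not good.
\item If $k(v)\leq k-2$, then $kb-e=v+2b+(k-k(v)-2)b$ is a sum of
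$k-k(v)$ coins. The greedy algorithm starts with $u$, so
$h(b-2-e)\leq k-k(v)-1$. Adding $h(e)\leq k(v)-1$ gives
$h(b-2)\leq k-2$. This contradicts $h(b-1)\geq k$.
\end{itemize}
This proves the claim. By the minimality of $u$, all coins in $(2,u)$
are therefore congruent to $0$ or $1$.

Take $q=u-2$. Then $u-g$ is a coin in $(2,u)$. If $g\leq b$, it is
congruent to $2$, $3$ or $4$. If $g>b$, then $u-g+b-2$ is also a coin
in $(2,u)$, and the two differ by $-2$ modulo $b$. Both cases are
impossible.

\emph{Step 4.} By Steps 2 and 3, every bad coin is $c=(k-1)b+1$, and
$c^+\in\{kb-1,kb\}$. By Lemma~\ref{excl}, the good coins below $c$ are
congruent to $0$ or $-1$, and $-1$ can occur only if $c^+=kb-1=c+b-s$.
Lemma~\ref{lemC} then excludes $-1$. This proves item~2.

By Lemma~\ref{lemB}, the smallest bad coin is $b+1=c_4$, which proves
item~3. Finally, (\ref{fill}) shows that $c+\delta=kb$ is a coin for
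every bad $c$, which proves item~1. The proof of Theorem~\ref{struct}
is complete.\qed

\subsection{The Remaining Sets in Theorem~\ref{main}}
Suppose that $P$ is neither listed in the first item of
Theorem~\ref{main} nor of the form $\{1,2,3,l\}$. Let $j\leq m$ be the
first position missing from $P$. In both constructions below, we reach
$m$ types of coins by appending multiples of the largest coin. The
appended coins exceed the counterexample that we exhibit.

\emph{Case 1: $P$ has at least two elements above $j$.} Let $i<i'$ be
the first two, and put $\sigma=i-j+1\geq2$. Choose $t>i'-j$ not
divisible by $\sigma$, and choose $d>tj$. The system
\[
\langle1,2,\cdots,j-1,\ d,2d,\cdots,(i'-j)d,\ td\rangle
\]
is canonical by repeated use of Theorem~\ref{onept}. At each step the
remainder to be tested is $0$ or a single coin.

The subsystem selected by $P$ begins with
$\langle1,\cdots,j-1,\sigma d,td\rangle$. The amount
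$\lceil t/\sigma\rceil\sigma d$ is a sum of at most $t$ of these coins.
The greedy algorithm takes $td$ and then pays at least $d$ with coins
smaller than $j$. It uses more than $t$ coins.

\emph{Case 2: $P$ has at most one element above $j$.} Then $j\geq5$.
Put $n=j-3\geq2$, choose $d>n+1$, and consider
\[
\langle1,2,\cdots,n,\ d,\ d+1,\ 2d\rangle.
\]
Any two coins from $\{d,d+1\}$ can be exchanged for $2d$ and at most
one of the coins $1,2$. So every amount has an optimal representation
with at most one coin from $\{d,d+1\}$. Choose one in which the total
$y$ paid with the coins $1,\cdots,n$ is least. That part uses
$\lceil y/n\rceil$ coins.

If neither $d$ nor $d+1$ is used, then $y<d$, since otherwise we could
use $d$. If $d$ is used, then $y=0$, since otherwise we could raise it
to $d+1$. If $d+1$ is used, then $y<d-1$, since otherwise we could
raise it to $2d$. So the representation has the size of the greedy one,
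and the system is canonical. The subsystem selected by $P$ omits
$c_j=2d$, and has $2d=d+d$ as a counterexample.\qed

\end{document}
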